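# ROOT-$n$ PRICING OF PATH-DEPENDENT INTEREST RATE CLAIMS BY DENSITY-MATCHING WITHOUT SMOOTHING

Claude

*Autonomous unpublished manuscript*

A stationary scalar diffusion with parametric mean-reverting drift and unrestricted volatility is sampled at a fixed interval. We show that the law of its whole continuous-time path can be estimated at rate $n^{-1/2}$ in the Wasserstein distance on $L^1[0,T]$. All claims that are Lipschitz in a time-averaged distance between paths are priced at that rate simultaneously, and so are bond options. The estimator is a birth-and-death chain on the observed rates and has no bandwidth. The marginal distribution must have all moments, but need not have a density. For a nonlinear drift we also assume moment bounds on the drift, a mixing condition, and a root-$n$ estimator of its parameters. The risk premium is zero or of a specified bounded form. The rate is optimal, and the result fails for the supremum distance between paths.

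KEYWORDS: Density-matching, discrete-time sampling, path-dependent options, Wasserstein distance, birth-and-death chains.

## 1. INTRODUCTION

MANY INTEREST RATE CONTRACTS pay according to the history of the short rate. Average-rate options, ratchets and forward-starting options are examples. A book of such contracts is exposed to the law of the entire path, while the data record the rate at isolated dates. We ask how well that law can be learned when no form is imposed on the volatility.

Let the short rate be a stationary solution of

$$dr_t=\mu(r_t,\theta)\,dt+\sigma(r_t)\,dW_t. \tag{1.1}$$

Aït-Sahalia (1996) recovers the volatility from the drift and the marginal density $\pi$ by density-matching:

$$\tfrac12\sigma^2(y)\pi(y)=\int_{-\infty}^y\mu(z,\theta)\pi(z)\,dz. \tag{1.2}$$

His kernel estimator of $\sigma^2$ converges more slowly than $n^{-1/2}$, yet the price of a bond or bond option computed from it converges at $n^{-1/2}$. Kristensen (2008) develops the asymptotic theory of such plug-in solutions of pricing equations. These results treat one pricing equation at a time and require differentiable coefficients. The parametric drift matters. Without it, even the volatility is estimable only at the slower rates found by Gobet, Hoffmann, and Reiß (2004).

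It is not evident that the parametric rate should extend from one price to the path law. Driving the true and estimated equations by the same Brownian motion transfers only the slow rate of the volatility estimator. Even with $n$ independent paths, the empirical law of the rate at $d\ge3$ dates converges in Wasserstein distance only at rate $n^{-1/d}$ (Dudley (1969)). Stone (1963) and Lowther (2008) prove that a scalar diffusion depends continuously on its speed measure and, for martingales, on its marginals, but they give no rate.

We prove that the parametric rate does extend. The result has three features. First, the supremum over claims is inside the expected error, so the claim may be chosen after seeing the data and may involve any number of dates. Second, the volatility need not be continuous, bounded, or bounded away from zero. Third, the raw empirical distribution is used, and the bound holds at every sample size.

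The proof decomposes a payoff by time scale and shows that the finer scales are geometrically less sensitive to sampling error. Comparing paths on dyadic time scales goes back to Komlós, Major, and Tusnády (1975). Alfonsi, Jourdain, and Kohatsu-Higa (2014) and Clément and Gloter (2017) showed, for Euler schemes with smooth coefficients, that path laws can be closer than a common driving noise suggests. Our argument constructs no coupling, and this allows arbitrary volatility.

The paper is organized as follows. Section 2 extends density-matching to arbitrary marginals and states a stability theorem. Section 3 constructs the estimator. Section 4 gives the main result and its limits. Section 5 treats bonds and bond options, and Section 6 concludes. Assumptions are in Appendix 1, estimates for finite chains in Appendix 2, and the remaining proofs in Appendix 3.

## 2. DENSITY-MATCHING WITHOUT A DENSITY

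### 2.1. The Model

We describe a diffusion by a pair $(\pi,\gamma)$. Here $\pi$ is a finite measure, and $I$ is the smallest interval carrying it. The function $\gamma\ge0$ is bounded, vanishes outside $I$, and is essentially bounded away from zero on compact subsets of $I$.

The associated process is the diffusion with speed measure $\pi$ and scale $\int dy/\gamma$, reflected at accessible ends (Itô and McKean (1965), Kotani and Watanabe (1982)). It is characterized as follows. Let $\mathcal D$ consist of the locally absolutely continuous functions on $I$ with $\int u^2d\pi+\int\gamma u'^2dy<\infty$. For bounded $f$, the function $u(y)=E_y\int_0^\infty e^{-t}f(r_t)dt$ is the unique element of $\mathcal D$ with

$$\int uv\,d\pi+\int\gamma u'v'\,dy=\int fv\,d\pi\qquad(v\in\mathcal D). \tag{2.1}$$

Given a probability $\pi$ with $\int\mu\,d\pi=0$, density-matching sets

$$\gamma(y)=\int_{(-\infty,y]}\mu(z,\theta)\,\pi(dz). \tag{2.2}$$

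When $\pi$ has a positive density, this is (1.1)–(1.2) with $\sigma^2=2\gamma/\pi$. In general the process lingers at atoms of $\pi$ and jumps across gaps in its support.

Prices are computed under the model $(\zeta\pi,\zeta\gamma)$, where the weight $\zeta(y,\theta)$ is bounded above and away from zero. In the smooth case the risk-neutral drift is $\mu+\sigma^2\zeta'/(2\zeta)$. This covers a zero risk premium, and a market price of risk $\ell(r)\sigma(r)$ where $\ell$ has a bounded primitive. It does not in general cover a constant market price of risk.

### 2.2. Stability of the Path Law

Fix the current rate $x$ and a horizon $T$. Let $\mathcal L$ be the class of discounted payoffs $\Phi$ for which some measure $\nu$ on $(0,T]$ satisfies

$$|\Phi(w)-\Phi(\tilde w)|\le\int|w_t-\tilde w_t|\,\nu(dt),\qquad \nu((0,t])\le t\quad(0<t\le T). \tag{2.3}$$

The measure $\nu$ may depend on $\Phi$. Up to a constant factor, $\mathcal L$ contains every Lipschitz function of finitely many future rates and time averages. The price of $\Phi$ is $\Pi(\Phi)=E_x\Phi(r)$. Taking $\nu$ to be Lebesgue measure shows that the supremum of price differences over $\mathcal L$ dominates the Wasserstein distance $W_1$ between laws on $L^1[0,T]$.

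Let $\mathcal T(y)$ be the tail beyond $y$, namely $(y,\infty)$ if $y\ge x$ and $(-\infty,y]$ if $y<x$. Put $m(y)=\pi(\mathcal T(y))$. A model is *admissible* if there are positive constants $\kappa,K,K_p$ such that $\pi((-\infty,x])$ and $\pi([x,\infty))$ lie in $[\kappa,K]$ and, almost everywhere,

$$\kappa m\le\gamma\le K_p\,m^{1-1/p},\qquad m(y)\le K_p(1+|y-x|)^{-p}\qquad(p=2,3,\dots). \tag{2.4}$$

Throughout, $h$ ranges over the time scales $1/2,1/4,1/8,\dots$. For bounded Lipschitz $u$, define

$$\|u\|_{(h)}^2=h^{-1/2}\int u^2d\pi+\int\big(m+h^2m^{3/4}\big)u'^2\,dy. \tag{2.5}$$

For a signed measure $\varrho$, let $d_h(\varrho)$ be the supremum of $|\int u\,d\varrho|$ over $\|u\|_{(h)}\le1$. For a function $g$, let $d'_h(g)$ be the supremum of $|\int Vg\,dy|$ over bounded, compactly supported $V$ with $\|\int_x^{\,\cdot}|V|\,dy\|_{(h)}\le1$.

**THEOREM 1:** *Let $(\pi,\gamma)$ and $(\tilde\pi,\tilde\gamma)$ be admissible models, with prices $\Pi$ and $\tilde\Pi$. Then*

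$$\sup_{\Phi\in\mathcal L}|\tilde\Pi(\Phi)-\Pi(\Phi)|\le c\sum_hh^{-1/16}\big\{d_h(\tilde\pi-\pi)+d'_h(\tilde\gamma-\gamma)\big\}, \tag{2.6}$$

*where $c$ depends only on $T$ and the admissibility constants.*

The right side tests $\tilde\pi-\pi$ only against functions with a square-integrable derivative. It can therefore be small when one marginal is discrete and the other continuous.

## 3. NONPARAMETRIC ESTIMATION OF THE PROCESS

We observe $r_\Delta,\dots,r_{n\Delta}$, with $\Delta$ fixed. Let $\hat\pi$ be their empirical distribution and $\hat\theta$ an estimator of $\theta$. Set

$$\hat\mu=\mu(\cdot,\hat\theta)-\int\mu(\cdot,\hat\theta)\,d\hat\pi,\qquad \hat\gamma(y)=\int_{(-\infty,y]}\hat\mu\,d\hat\pi,\qquad\hat\zeta=\zeta(\cdot,\hat\theta). \tag{3.1}$$

The estimated price $\hat\Pi$ is the price in the model $(\hat\zeta\hat\pi,\hat\zeta\hat\gamma)$. If $x$ lies outside the range of the data, or $\hat\gamma$ is not positive inside that range, we use the constant path $x$ instead.

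The estimated process is a birth-and-death chain. Suppose that $\zeta=1$ and that the ordered observations $z_1<\dots<z_n$ are distinct. The chain then jumps from $z_i$ to $z_{i+1}$, and from $z_{i+1}$ to $z_i$, with the same intensity

$$\frac{\hat\mu(z_1)+\dots+\hat\mu(z_i)}{z_{i+1}-z_i}. \tag{3.2}$$

It starts at one of the two neighbors of $x$, with mean $x$. Its stationary law is exactly $\hat\pi$, and its drift is exactly $\hat\mu$.

## 4. PRICING PATH-DEPENDENT CLAIMS

### 4.1. The Uniform Rate

**THEOREM 2:** *Under Assumptions A1–A4 (mean reversion, moments and a bounded risk weight, mixing, and root-$n$ estimation of $\theta$), for every $n$,*

$$E\sup_{\Phi\in\mathcal L}|\hat\Pi(\Phi)-\Pi(\Phi)|\le c\,n^{-1/2}. \tag{4.1}$$

*The constant depends only on $T$ and the constants in the assumptions.*

Expectations of suprema are understood as outer expectations. For the linear drift used by Aït-Sahalia (1996), only the moment condition is restrictive.

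**COROLLARY:** *Let $\mu=\beta(\alpha-y)$, with $\beta$ in a known compact subinterval of $(0,\infty)$, and let $\zeta=1$. Let $\pi$ be any distribution with mean $\alpha$ and all moments finite, and let $x$ be interior to $I$. Estimate $\alpha$ by the sample mean. Estimate $e^{-\beta\Delta}$ by the least squares autoregression coefficient, truncated to its known range. Then (4.1) holds.*

The following heuristic explains the rate. Over a time span $h$ the process explores a band of width about $h^{1/2}$. The empirical mass of that band has relative error $(nh^{1/2})^{-1/2}$, which distorts the speed of the process in the same proportion. Movements at this scale change a payoff in $\mathcal L$ by about $h^{1/2}$. The scale therefore contributes $n^{-1/2}h^{1/4}$ to the pricing error, and these contributions are summable. The proof obtains a smaller power of $h$, but one that holds for every marginal allowed by the assumptions.

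### 4.2. Limits of the Result

**PROPOSITION:** *There is a class of linear-drift models satisfying A1–A4 with common constants on which:*

*(i) no estimator attains a uniform rate faster than $n^{-1/2}$ in (4.1);*

*(ii) no estimator is uniformly consistent if $\mathcal L$ is replaced by the payoffs that are 1-Lipschitz for the supremum distance;*

*(iii) no estimator is uniformly consistent if $\nu$ in (2.3) may be any probability on $(0,T]$.*

## 5. DISCOUNT BOND AND BOND OPTION PRICING

We discount at $r^+$, which equals $r$ for nominal rates. The discount factor belongs to $\mathcal L$, so Theorem 2 covers bond prices at all maturities up to $T$ at once.

A bond option needs a further argument, because its payoff depends on the model. Let $B(y)=E_y\exp(-\int_0^{T'}r_t^+dt)$. For a 1-Lipschitz function $\chi:[0,1]\to[0,1]$, put

$$C(\chi)=E_x\Big[\exp\Big(-\int_0^Tr_t^+dt\Big)\chi\big(B(r_T)\big)\Big].$$

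Let $\hat C(\chi)$ be the same quantity with both the bond and the option priced by the chain.

**THEOREM 3:** *Under A1–A4, $E\sup_\chi|\hat C(\chi)-C(\chi)|\le cn^{-1/2}$, where $c$ depends only on $T$, $T'$ and the constants in the assumptions.*

## 6. CONCLUSIONS

Under the stated conditions, a parametric drift makes the whole path law of a scalar diffusion estimable at the parametric rate. The root-$n$ convergence of density-matched prices therefore depends neither on smoothness of the volatility nor on the existence of a pricing equation. We have proved risk bounds and have not derived a limit distribution. Marginals with power tails and more general risk premia also remain open.

## APPENDIX 1: REGULARITY CONDITIONS

The data are sampled from the stationary process $(\pi,\gamma)$, where $\pi$ is a probability, $\int\mu\,d\pi=0$, and $\gamma$ is given by (2.2). Below, $\theta'$ ranges over $|\theta'-\theta|\le\kappa$.

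**ASSUMPTION A1:** *There is an interval $[a,b]$ containing $x$ on which $\gamma\ge\kappa$. Moreover $\mu(y,\theta')\ge\kappa$ for $y<a$, and $\mu(y,\theta')\le-\kappa$ for $y>b$.*

**ASSUMPTION A2:** *There is a function $M(y)\ge1+|y-x|$, with $\int M^pd\pi\le K_p$ for every integer $p\ge1$, such that*

$$|\mu(\cdot,\theta')|\le M,\qquad|\mu(\cdot,\theta')-\mu(\cdot,\theta)|\le M|\theta'-\theta|,$$
$$\kappa\le\zeta(\cdot,\theta')\le K,\qquad|\zeta(\cdot,\theta')-\zeta(\cdot,\theta)|\le K|\theta'-\theta|.$$

**ASSUMPTION A3:** *$\operatorname{var}(\int f\,d\hat\pi)\le Kn^{-1}\int f^2d\pi$ for every $f\in L^2(\pi)$.*

**ASSUMPTION A4:** *$E|\hat\theta-\theta|^2\le K/n$.*

A spectral gap implies A3. Kristensen (2010) studies root-$n$ estimation of a nonlinear drift when the unknown volatility is smooth.

## APPENDIX 2: ESTIMATES FOR FINITE CHAINS

From now on we translate the rate and rescale time so that $x=0$ and $T=1$.

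In this appendix $(\pi,\gamma)$ is admissible, and $\pi$ is a probability with positive mass at each node of a finite grid containing $0$. The function $\gamma$ is a positive constant on each *cell*, meaning an interval between adjacent nodes. Functions on the nodes are extended linearly on cells and as constants outside the grid. On each cell, $u^*$ denotes the larger of the two end values of $|u|$.

Write $\|\cdot\|_p$ and $[\,\cdot\,]_p$ for the norms of $L^p(\pi)$ and $L^p(\gamma\,dy)$. Constants $c$ depend only on the admissibility constants and on exponents such as $p$ and $\varepsilon$. They never depend on the grid.

Let $\bar m(z)$ be the mass of the closed half-line beyond $z$, with $\bar m(0)=1$. Then $\pi(\bar m\le s)\le2s$. Together with (2.4), this shows that $\int m^a dy$ is bounded for $a>0$, and that $\int\bar m^{-a}d\pi$ and $\int\gamma m^{-a}dy$ are bounded for $a<1$.

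The generator $L$ is defined by $\int vLu\,d\pi=-\int\gamma u'v'dy$, and $P_t=e^{tL}$. Let $X$ be the chain started at $0$ and $Y$ the stationary chain. We use three classical facts:

$$\|(tL)^jP_tf\|_p\le c_{p,j}\|f\|_p\qquad(1<p<\infty), \tag{A.1}$$

$$E\big(u(Y_t)-u(Y_0)\big)^2\le2t[u']_2^2, \tag{A.2}$$

$$P(X_t\in\mathcal T(y))\le m(y)/\kappa. \tag{A.3}$$

The first holds for every symmetric Markov semigroup, with constants depending only on $p$ and $j$. It follows from the analyticity theorem of Stein (1970, Chapter III, Theorem 1) and Cauchy's formula. The second follows from the spectral theorem. For the third, birth-and-death chains are stochastically monotone, so $\pi([0,\infty))P(X_t>y)\le\pi((y,\infty))$, and likewise on the left.

### The resolvent

Let $R=(1-hL)^{-1}$, with symmetric density $\rho(y,z)$ relative to $\pi$. With $\partial$ acting on the first variable, define

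$$Df(y)=\int|\partial\rho(y,z)|f(z)\,\pi(dz),\qquad\omega=D1.$$

**LEMMA 1:**

*(i) $\rho(y,z)\le\rho(z,z)\le c/(h\bar m(z)^2)$.*

*(ii) $\omega\,\rho(\cdot,z)^*\le2|\partial\rho(\cdot,z)|$, and $h\omega\le c$.*

*(iii) $[Df]_2^2\le2h^{-1}\int f(z)^2\log\rho(z,z)\,\pi(dz)$.*

*(iv) $\int_{\{m>h^{24}\}}h\omega\,dy\le ch^{1/2-\varepsilon}$ for every $\varepsilon>0$.*

PROOF: Let $v=\rho(\cdot,z)$. Summing the equation $v=hLv$ over the nodes to the left of a point $y<z$ gives

$$h\gamma(y)v'(y)=\int_{(-\infty,y]}v\,d\pi. \tag{A.4}$$

The mirror image holds for $y>z$. Hence $v$ increases up to $z$ and then decreases.

(i) We have $|v(0)|\le\|v\|_1+\int m|v'|dy$ and $|v(z)-v(0)|^2\le[v']_2^2|z|/(\kappa\bar m(z))$. Since $|z|\bar m(z)\le c$, it follows that
$$v(z)^2\le c\,\bar m(z)^{-2}\big(\|v\|_2^2+[v']_2^2\big).$$
Now use $\|v\|_2^2+h[v']_2^2=v(z)$.

(ii) Fix $y$ inside a cell. By (A.4), the functions $\rho(\cdot,z)$ with $z>y$ are proportional to one another up to the right end of that cell. Thus $\partial\rho(y,z)=q\,\rho(\cdot,z)^*(y)$, with one number $q>0$ for all $z>y$. Because $R1=1$,

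$$\omega(y)/2=\int_{z>y}\partial\rho(y,z)\,\pi(dz)\le q.$$

The case $z<y$ is symmetric, which proves the first inequality. Integrating (A.4) over $z>y$ gives

$$h\gamma(y)\omega(y)/2=j(y):=P(Y_0\le y<Y_H), \tag{A.5}$$

where $H$ is an independent exponential time with mean $h$. Since $j\le m\le\gamma/\kappa$, we get $h\omega\le2/\kappa$.

(iii) By Cauchy–Schwarz and (A.5),

$$[Df]_2^2\le\frac2h\int f(z)^2\int j(y)|\partial\rho(y,z)|\,dy\,\pi(dz).$$

By (ii) and (A.4), $j(y)\le v(y)^{-1}\int_{(-\infty,y]}v\,d\pi$ for $y<z$, and similarly on the right. The inner integral is therefore at most $\int v\log(v(z)/v)\,d\pi$. This is at most $\log v(z)$, because $\int v\,d\pi=1$ and $\int v\log v\,d\pi\ge0$.

(iv) Let $\Lambda=\{y>0:s/2<m(y)\le s\}$ and $u(z)=\int_0^z1_\Lambda\,dy$. Then $\pi(u\ne0)\le s$, and $\int_\Lambda\gamma\,dy\le cs^{1-2/p}$ by (2.4). By (A.2),

$$\int_\Lambda j\,dy\le E|u(Y_H)-u(Y_0)|\le(2s)^{1/2}\Big(2h\int_\Lambda\gamma\,dy\Big)^{1/2}\le ch^{1/2}s^{1-1/p}.$$

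On $\Lambda$ we have $h\omega\le4j/(\kappa s)$. Sum over dyadic $s\ge h^{24}$ and over both sides of $0$, and take $p$ large. *Q.E.D.*

### Kernel bounds

Say that a family of functions on the nodes is in $\mathcal C_a$, for $a\ge0$, if

$$\|f\|_2\le ch^{a-\varepsilon}\quad\text{and}\quad\|f\|_p\le ch^{-\varepsilon}\qquad\text{for all }p<\infty,\ \varepsilon>0,$$

with constants uniform over the family. Define $\mathcal C'_a$ in the same way for functions on cells, using $[\,\cdot\,]_p$.

These classes are preserved by averaging and by factors $\log(2/h)$. Hölder's inequality and interpolation between $L^2$ and $L^4$ give $\mathcal C_0\,\mathcal C_a\subset\mathcal C_a$, and likewise for $\mathcal C'$.

We shall bound a function and its derivative by a pair $(F,F^\partial)$ of nonnegative functions. Call the pair *small* if

$$F\in\mathcal C_{1/2},\qquad F^*\in\mathcal C'_0,\qquad hF^\partial\in\mathcal C'_1,\qquad h\omega F^*\in\mathcal C'_1.$$

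Call it *ordinary* if $F\in\mathcal C_0$, $F^*\in\mathcal C'_0$, and, for every $\eta\in(0,1)$, $hF^\partial$ is at most $(h\omega)^{1-\eta}$ times an element of $\mathcal C'_0$.

**LEMMA 2:**

*(i) Let $S$ be a fixed polynomial in $hL$ times $P_\tau$, with $h\le\tau\le3h$. Let $|S|$ be the matrix of absolute values of its entries. Then $|S|$ preserves each $\mathcal C_a$.*

*(ii) For $f\ge0$, the pair $(Rf,Df)$ is ordinary if $f\in\mathcal C_0$, and small if $f\in\mathcal C_{1/2}$.*

*(iii) If $(F_1,F_1^\partial)$ is small and $(F_2,F_2^\partial)$ is ordinary, then*

$$F_1F_2\in\mathcal C_{1/2},\qquad h\big(F_1^\partial F_2^*+F_1^*F_2^\partial\big)\in\mathcal C'_1,\qquad hF_1^\partial F_2^\partial\le(h\omega)^{1/2}b\ \text{ with }hb\in\mathcal C'_1.$$

PROOF: Jensen's inequality and Lemma 1(i) give

$$|Rf|\le\big(c/(h\bar m^2)\big)^{1/p}\|f\|_p. \tag{A.6}$$

(i) Put $Q=|S|1=\sup_{|g|\le1}|Sg|$. Write $S=R(1-hL)S$ and apply (A.1) and (A.6) with arbitrarily large $p$. This gives $Q\in\mathcal C_0$. For $f\ge0$, Hölder's inequality and the symmetry of $|S|$ give

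$$|S|f\le Q^{1-1/p}(|S|f^p)^{1/p},\qquad\int|S|f^p\,d\pi=\int Qf^p\,d\pi.$$

Taking $p$ large shows that $|S|$ preserves $\mathcal C_0$. If $f\in\mathcal C_a$, then $(|S|f^2)^{1/2}$ is in $\mathcal C_0$ and has $L^2$ norm $\|Q^{1/2}f\|_2$, so it is in $\mathcal C_a$. Taking $p=2$ completes the argument.

(ii) The operator $R$ contracts every $L^p$. At both ends of a cell $\bar m\ge m$, so (A.6) gives $(Rf)^*\in\mathcal C'_0$.

By Lemma 1(i), $\log\rho(z,z)\in\mathcal C_0$. Lemma 1(iii) then gives $[hDf]_2\le ch^{a+1/2-\varepsilon}$ for $f\in\mathcal C_a$. Hölder's inequality gives

$$hDf\le(h\omega)^{1-\eta}\big(hD(f^{1/\eta})\big)^\eta. \tag{A.7}$$

With $\eta=2/p$, this bounds $[hDf]_p$ by $ch^{-\varepsilon}$. Hence $hD$ maps $\mathcal C_a$ into $\mathcal C'_{a+1/2}$. Now (A.7) shows that the pair is ordinary. Smallness follows from $\omega(Rf)^*\le2Df$, a consequence of Lemma 1(ii).

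(iii) Only the term $hF_1^*F_2^\partial$ needs comment. It is at most $(h\omega F_1^*)^{1-\eta}(F_1^*)^\eta$ times an element of $\mathcal C'_0$. It therefore lies in $\mathcal C'_{1-\eta}$ for every $\eta$, hence in $\mathcal C'_1$. *Q.E.D.*

### The derivative of a price

Perturb $(\pi,\gamma)$ in an arbitrary direction $(\dot\pi,\dot\gamma)$ on the same grid. A dot denotes the corresponding derivative.

**LEMMA 3:** *Let $\Phi\in\mathcal L$, with $\nu$ carried by finitely many dates. Then*

$$\dot\Pi(\Phi)=-\sum_h\Big\{\int U_h\,d\dot\pi+\int V_h\dot\gamma\,dy\Big\}, \tag{A.8}$$

*where $U_h$ is a function on nodes, $V_h$ is a function on cells, and for every $\varepsilon>0$,*

$$\|U_h\|_{(h)}+\Big\|\int_0^{\,\cdot}|V_h|\,dy\Big\|_{(h)}\le ch^{-\varepsilon}. \tag{A.9}$$

PROOF: *Step 1: Cutting the path.* Let $X\oplus_tX^y$ follow $X$ before time $t$, and an independent chain started at $y$ from time $t$ on. Put

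$$\Psi_t(z,y)=E\big[\Phi(X\oplus_tX^y);\,X_t=z\big]/\pi(z).$$

Apply Duhamel's formula to each transition matrix in $E\Phi(X)$. This gives
$$\dot\Pi=\int_0^1\sum_{z,y}\pi(z)\dot L(z,y)\Psi_t(z,y)\,dt.$$
Differentiating the definition of $L$ gives $\int v\dot Lu\,d\pi=-\int vLu\,d\dot\pi-\int\dot\gamma u'v'dy$. By bilinearity,

$$\dot\Pi=-\int_0^1\Big\{\int(1\otimes L)\Psi_t(z,z)\,\dot\pi(dz)+\int(\partial\otimes\partial)\Psi_t(y,y)\,\dot\gamma(y)\,dy\Big\}dt. \tag{A.10}$$

The expression in braces is linear in $\Phi$ and vanishes on constants.

*Step 2: Decomposing the payoff.* Define $\Phi^{t,h}$ by applying $\Phi$ to a modified path:

- If $t\ge2h$, replace $w$ by $w_{t-h}$ on $(t-h,t)$ and by $w_{t+h}$ on $[t,t+h)$.
- If $t<2h$, replace $w$ by $0$ on $(0,3h)$.

Then $\Phi^{t,1}$ is constant. Unless $t$ is one of the dates, $\Phi^{t,h}=\Phi$ for small $h$.

In (A.10) we may therefore replace $\Phi$ by $\sum_h(\Phi^{t,h}-\Phi^{t,2h})$. For a fixed chain and claim, the term with index $h$ is uniformly bounded and vanishes outside a set of times of measure $O(h)$. So the sum and the integral can be exchanged.

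Let $\Psi_{t,h}$ correspond to $\Phi^{t,h}-\Phi^{t,2h}$. We obtain (A.8) with

$$U_h(z)=\int_0^1(1\otimes L)\Psi_{t,h}(z,z)\,dt,\qquad V_h(y)=\int_0^1(\partial\otimes\partial)\Psi_{t,h}(y,y)\,dt.$$

Steps 3 and 4 show that

$$U_h\in\mathcal C_{1/2},\qquad hU_h'\in\mathcal C'_1,\qquad|V_h|\le(h\omega)^{1/2}b\ \text{ with }hb\in\mathcal C'_1. \tag{A.11}$$

Let $g_t$ be the density of $X_t$ relative to $\pi$. Then $g_t=(1-tL)P_t\rho(\cdot,0)$, with the resolvent taken at scale $t$. Lemma 1(i), whose proof holds at any scale in $(0,1]$, and (A.1) give

$$\|g_t\|_p\le ct^{1/p-1}\qquad(0<t\le1,\ 1<p<\infty). \tag{A.12}$$

*Step 3: Times $t\ge2h$.* The difference $\Phi^{t,h}-\Phi^{t,2h}$ does not depend on the path in $(t-h,t+h)$. By reversibility, $\Psi_{t,h}=(P_h\otimes P_h)\Xi$. Here $\pi(z)\Xi(z,y)$ is the expectation of that difference on $\{X_{t-h}=z\}$, when the path is restarted independently from $y$ at time $t+h$.

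We claim that $|\Xi|$ is at most $k(t)$ times a sum of two products $f_1(z)f_2(y)$, each with one factor in $\mathcal C_{1/2}$ and the other in $\mathcal C_0$. The weight is

$$k(t)=\begin{cases}\nu((t-2h,t+2h))/t,&t\ge4h,\\ 1,&2h\le t<4h.\end{cases}$$

Suppose first that $t\ge4h$. By (2.3), the difference of payoffs is at most

$$\int_{(t-2h,t)}|w_{s\wedge(t-h)}-w_{t-2h}|\,\nu(ds)+\int_{[t,t+2h)}|w_{s\vee(t+h)}-w_{t+2h}|\,\nu(ds).$$

For suitable $\tau\in[0,h]$, the two integrands contribute, respectively,

$$E\big[g_{t-2h}(Y_0)|Y_\tau-Y_0|\;\big|\;Y_h=z\big]\qquad\text{and}\qquad g_{t-h}(z)\,E\big[|Y_h-Y_\tau|\;\big|\;Y_0=y\big].$$

The increments have $L^2$ norm at most $ch^{1/2}$ by (A.2), and have bounded moments of every order. The densities have $L^p$ norms at most $c/t$. Conditional expectation contracts $L^p$, so the claim follows.

Suppose next that $2h\le t<4h$. The difference is then at most

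$$\int_{(0,t)}|w_{s\wedge(t-h)}|\,\nu(ds)+\int_{[t,6h)}|w_{s\vee(t+h)}|\,\nu(ds).$$

With $s'=s\wedge(t-h)\ge s/4$, the first integral contributes the function $\int_{(0,t)} P_{t-h-s'}(|\cdot|\,g_{s'})\,\nu(ds)$ of $z$. For any $q>p$, its $L^p$ norm is at most
$$c\int_{(0,4h)}s^{1/q-1}\nu(ds)\le ch^{1/q}.$$
So it lies in $\mathcal C_{1/2}$. The second integral contributes $hg_{t-h}(z)$, which is in $\mathcal C_{1/2}$, times a function of $y$ in $\mathcal C_0$. This proves the claim.

Let $S$ be $P_h$ or $hLP_h$, and let $\bar S=(1-hL)S$. Then $|S|f\le R|\bar S|f$ and $|\partial S|f\le D|\bar S|f$ for $f\ge0$. By Lemma 2(i)–(ii), each product $f_1f_2$ yields one small pair and one ordinary pair.

To differentiate along the diagonal across a cell, change one variable at a time. This produces the bound $F_1^\partial F_2^*+F_1^*F_2^\partial$. By Lemma 2(iii), the integrands defining $U_h$ and $V_h$ are $k(t)/h$ times functions satisfying (A.11). Finally,

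$$\int_{2h}^1\frac{k(t)}h\,dt\le2+6\int_{(2h,1]}\frac{\nu(ds)}s\le c\log(2/h).$$

*Step 4: Times $t<2h$.* Now the difference of payoffs does not depend on $t$ or on the path before $3h$. It is bounded by $\int_{[3h,6h)}|w_s|\,\nu(ds)$. Write its conditional mean given $w_{3h}$ as $h\xi_h$, so that $\|\xi_h\|_p\le c$.

Then $\Psi_{t,h}=g_t\otimes hP_{3h-t}\xi_h$. With $G_t=\int_0^tg_s\,ds$, integration by parts gives

$$\int_0^{2h}\Psi_{t,h}\,dt=h\Big\{G_{2h}\otimes P_h\xi_h+\frac1h\int_0^{2h}G_t\otimes hLP_{3h-t}\xi_h\,dt\Big\}.$$

The right-hand factors, with or without a further $hL$, are bounded by ordinary pairs as in Step 3. It remains to check that $(G_t,|G_t'|)$ is small.

We have $G_t\le e^2h\rho(\cdot,0)\le c$ and $\int G_t\,d\pi\le2h$, so $G_t\in\mathcal C_{1/2}$. Summing $LG_t=g_t-g_0$ over $\mathcal T(y)$ gives $\gamma|G'_t|=P(X_t\in\mathcal T(y))$. Thus $|G_t'|\le c$ by (A.3). In the same way, (A.4) gives $h|\partial\rho(\cdot,0)|\le c$, and Lemma 1(ii) yields $\omega G_t^*\le c$. The pair is small, and Lemma 2(iii) completes the proof of (A.11).

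*Step 5: The norms.* If $hb\in\mathcal C'_1$, then $\int mb^2dy\le ch^{-\varepsilon}$. Also, for any set $A$,

$$\int_Am^{3/4}b^2dy\le c[b]_4^2\Big(\int_Am^{1/2}dy\Big)^{1/2}\le ch^{-2-\varepsilon}\Big(\int_Am^{1/2}dy\Big)^{1/2}. \tag{A.13}$$

This controls all the derivative terms in (A.9). The bound on $\|U_h\|_2$ is contained in (A.11).

Split $\int_0^z|V_h|\,dy=v_1(z)+v_2(z)$, according as $m>h^{24}$ or $m\le h^{24}$. By Cauchy–Schwarz, Fubini's theorem and Lemma 1(iv),

$$\|v_1\|_2^2\le[b]_2^2\int_{\{m>h^{24}\}}\frac{m}{\gamma}\,h\omega\,dy\le ch^{1/2-\varepsilon}.$$

Next, $\int_{\mathcal T(y)}|z|\,d\pi\le cm(y)^{3/4}$, and $\int_{\{m\le h^{24}\}}m^{1/2}dy\le ch^6$. Cauchy–Schwarz and (A.13) therefore give

$$\|v_2\|_2^2\le c\int_{\{m\le h^{24}\}}m^{3/4}b^2\,dy\le ch^{1-\varepsilon}.$$

This proves (A.9). *Q.E.D.*

## APPENDIX 3: PROOFS

We first discretize an admissible model. Add to it $N^{-1}(\pi^0,m^0)$, where $\pi^0$ is the standard normal law and $m^0$ is its tail function. On the grid $2^{-N}\mathbb Z\cap[-N,N]$, give each node the integral of its hat function, continuing the two extreme hats as constants. Replace $\gamma$ by its cell averages.

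This also replaces the tail function by its cell averages. By Jensen's inequality, the resulting models $(\pi^N,\gamma^N)$ are admissible with constants independent of $N$.

Write $f^N\to f$ if the $f^N$ are uniformly bounded functions on the nodes whose interpolants converge to $f$ pointwise on $I$. This convergence is preserved under multiplication by a bounded Lipschitz function. The next lemma is a form of the theorem of Stone (1963).

**LEMMA 4:** *If $f^N\to f$ and $t>0$, then $P_t^Nf^N\to P_tf$, locally uniformly on $I$.*

PROOF: Write $R_1$ for the resolvent in (2.1). The functions $u^N=R_1^Nf^N$ are uniformly bounded, and so are their energies $\int\gamma^N(u^{N\prime})^2dy$. A subsequence therefore converges locally uniformly on $I$ to some $u\in\mathcal D$, with derivatives converging weakly in $L^2(\gamma\,dy)$.

Let $v$ be smooth, with $v'$ compactly supported. Test the equation for $u^N$ against the interpolant of $v$. In the limit we obtain (2.1) for $v$.

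Such functions are dense in $\mathcal D$. Indeed, one can truncate an element of $\mathcal D$, make it constant outside a compact subinterval of $I$, and smooth its derivative. Hence $R_1^Nf^N\to R_1f$, and the same holds for powers of $R_1$.

Finally, $P_t=R_1\psi(R_1)$, where $\psi(s)=s^{-1}e^{-t(1/s-1)}$ is continuous on $[0,1]$. The operators $R_1^N$ map $L^2(\pi^N)$ to locally bounded functions on $I$, uniformly in $N$. Approximating $\psi$ uniformly by polynomials finishes the proof. *Q.E.D.*

**PROOF OF THEOREM 1:** By Lemma 4, the finite-dimensional laws of the discretized models converge. By (A.2) and (A.12),

$$EX_s^2\le cs^{-1/2},\qquad E|X_t-X_s|\le c\{(t-s)/s\}^{1/2}\qquad(0<s<t\le1).$$

These bounds are uniform in $N$, so they also hold in the limit. The first shows that prices of claims with finitely many dates converge. The second shows that it suffices to treat such claims: read the path at the next multiple of $2^{-l}$, which preserves (2.3), and let $l\to\infty$.

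Fix $N$ and join the two discretized models by the line segment $(\pi_\lambda,\gamma_\lambda)$, $0\le\lambda\le1$. Admissibility is a convex condition. Dividing a model and its perturbation by the total mass changes neither prices nor their derivatives, so Lemma 3 applies at each $\lambda$.

Since $U_h$ is piecewise linear and $V_h$ is constant on cells,

$$\int U_h\,d\dot\pi=\int U_h\,d(\tilde\pi-\pi),\qquad\int V_h\dot\gamma\,dy=\int V_h(\tilde\gamma-\gamma)\,dy.$$

Moreover $\pi_\lambda\ge(1-\lambda)\pi^N$. By Jensen's inequality, the norm (2.5) of a piecewise linear function under $\pi$ is at most $(1-\lambda)^{-1/2}$ times its norm under $\pi_\lambda$.

Taking $\varepsilon=1/16$, the derivative of the price is at most $(1-\lambda)^{-1/2}$ times the right side of (2.6). Integrate in $\lambda$ and let $N\to\infty$. *Q.E.D.*

**LEMMA 5:** *Under A2–A3, if $|f|\le KM$, then $E\,d_h(f(\hat\pi-\pi))^2\le ch^{1/4-\varepsilon}/n$ for every $\varepsilon>0$.*

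PROOF: For $z\in I$, put $Z(z)=\sup\{u(z)^2:\|u\|_{(h)}\le1\}$. Let $(e_i)$ be an orthonormal basis for the norm (2.5). Then $\sum_ie_i^2\le Z$, and A3 gives

$$E\,d_h(f(\hat\pi-\pi))^2=\sum_i\operatorname{var}\Big(\int e_if\,d\hat\pi\Big)\le\frac Kn\int Zf^2d\pi.$$

Let $\eta=h^{1/4}$. Partition $I$ into $\{0\}$ and, on each side of $0$, the intervals
$$\{(1+\eta)^{-i-1}<\bar m\le(1+\eta)^{-i}\},\qquad i=0,1,\dots.$$
Stop when $(1+\eta)^{-i}\le h^{24}$, and let the remainder on each side be a final interval. There are at most $c\eta^{-1}\log(2/h)$ pieces. Discard those of mass zero.

For $z$ in a piece $J$,

$$u(z)=\frac1{\pi(J)}\int_Ju\,d\pi+\int_J\phi_y(z)u'(y)\,dy,\qquad\phi_y(z)=1_{\{z>y\}}-\frac{\pi(J\cap(y,\infty))}{\pi(J)}.$$

The integral $\int_J\phi_y^2\,d\pi$ is at most the smaller of the two masses into which $y$ divides $J$. For $y$ interior to $J$ it is thus at most $m(y)$, and at most $\eta m(y)$ unless $J$ is final. Cauchy–Schwarz and (2.4) give

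$$\int Z\,d\pi\le c\,\frac{h^{1/2}}\eta\log\frac2h+2\eta\int_{\{m>h^{24}/2\}}dy+\frac2{h^2}\int_{\{m\le h^{24}\}}m^{1/4}dy\le ch^{1/4-\varepsilon}.$$

Also, $|u(0)|\le\|u\|_1+\int m|u'|\,dy$. Integrating $u'$ from $0$ to $z$ then gives
$$Z(z)\le ch^{-2}(1+|z|)\bar m(z)^{-3/4}.$$
Hence $\|Z\|_{5/4}\le ch^{-2}$. Interpolate between the two bounds on $Z$, and apply Hölder's inequality with a high moment of $M$. *Q.E.D.*

**PROOF OF THEOREM 2:** By A1, $\gamma\ge\kappa m$. Also $\gamma(y)\le\int_{\mathcal T(y)}M\,d\pi$, and $\gamma(0)\ge\kappa$ is at most the integral of $M$ over either half-line. By Hölder's and Markov's inequalities, $(\zeta\pi,\zeta\gamma)$ is admissible. The norms (2.5) under $\pi$ and $\zeta\pi$ are equivalent.

For a small constant $c_0$, let $\mathcal E$ be the event on which

$$|\hat\theta-\theta|\le c_0,\qquad\sup_y\Big|\int_{(-\infty,y]}\mu\,d(\hat\pi-\pi)\Big|\le c_0,\qquad\int M^pd\hat\pi\le K_p+2^pK_{2p}^{1/2}\ \text{ for all }p.$$

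Chebyshev's inequality, A3 and A4 give $P(\mathcal E^c)\le c/n$. For the supremum, treat $\mu^+$ and $\mu^-$ separately. Monotonicity in $y$ then reduces it to a bounded number of open and closed half-lines.

Put $\delta=|\hat\theta-\theta|+|\int\mu\,d(\hat\pi-\pi)|$, so that $E\delta\le cn^{-1/2}$. On $\mathcal E$ we have $\delta\le2c_0$, the centering constant in (3.1) is at most $c\delta$ in absolute value, and $|\hat\mu-\mu|\le c\delta M$.

For small $c_0$ it follows that $\hat\gamma\ge\kappa/2$ on $[a,b]$. Also $\hat\mu\ge\kappa/2$ to the left of that interval, and $\hat\mu\le-\kappa/2$ to its right. So the estimated model is admissible on $\mathcal E$, with fixed constants, and Theorem 1 applies.

If $\|u\|_{(h)}\le1$, then

$$\int|u|M\,d\hat\pi\le ch^{1/4}+d_h(M(\hat\pi-\pi))=:a_h.$$

Consequently, on $\mathcal E$,

$$d_h(\hat\zeta\hat\pi-\zeta\pi)\le d_h(\zeta(\hat\pi-\pi))+c\delta a_h.$$

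Let $V$ be a test function for $d'_h$, and put $u(z)=\int_0^z\zeta V\,dy$. Then $\|u\|_{(h)}\le c$. Fubini's theorem gives

$$\int V(\hat\zeta\hat\gamma-\zeta\gamma)\,dy=-\int u\mu\,d(\hat\pi-\pi)-\int u(\hat\mu-\mu)\,d\hat\pi+\int V(\hat\zeta-\zeta)\hat\gamma\,dy.$$

Since $\hat\gamma(y)\le c\int_{\mathcal T(y)}M\,d\hat\pi$, each of the last two terms is at most $c\delta a_h$ in absolute value. Therefore

$$d'_h(\hat\zeta\hat\gamma-\zeta\gamma)\le c\,d_h(\mu(\hat\pi-\pi))+c\delta a_h.$$

By Lemma 5, the expectation on $\mathcal E$ of the right side of (2.6) is at most

$$cn^{-1/2}\sum_hh^{-1/16}h^{1/8-\varepsilon}\le cn^{-1/2}.$$

Off $\mathcal E$, the pricing error is at most $c+\max_i|r_{i\Delta}|$, whose $L^4$ norm is at most $cn^{1/4}$. This contributes at most $cn^{1/4}P(\mathcal E^c)^{3/4}\le cn^{-1/2}$. *Q.E.D.*

**PROOF OF THE COROLLARY:** Here

$$\gamma(y)=\beta\iint_{z\le y<z'}(z'-z)\,\pi(dz)\pi(dz').$$

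This is bounded below on compact subsets of the interior of $I$. Choose $[a,b]$ there, with $x$ and $\alpha$ in its interior. Then A1 and A2 hold.

By Cauchy–Schwarz,

$$\operatorname{var}_\pi u=\iint_{z<z'}\big(u(z')-u(z)\big)^2\pi(dz)\pi(dz')\le\beta^{-1}\int\gamma u'^2dy,$$

a variance bound of the kind in Cacoullos (1982). The spectral gap is thus at least $\beta$, and A3 holds with $K=\coth(\beta\Delta/2)$.

Fubini's theorem gives $\int\gamma v'dy=\beta\int(y-\alpha)v\,d\pi$ on a dense subset of $\mathcal D$. So $y-\alpha$ is an eigenfunction, and the first autocorrelation is $e^{-\beta\Delta}$.

By the spectral gap, the sample means of $r_{i\Delta}$, $r_{i\Delta}^2$ and $r_{i\Delta}r_{(i+1)\Delta}$ have variance $O(1/n)$. The truncated estimator of $\beta$ is a bounded function of such means, and is Lipschitz near their limits. This gives A4. *Q.E.D.*

**PROOF OF THE PROPOSITION:** Take $x=0$, $\zeta=1$ and $\beta=1$.

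(i) Consider the Vasicek models with $\sigma=1$ and $\alpha\in\{0,n^{-1/2}\}$. The Kullback–Leibler divergence between the two Gaussian samples is bounded in $n$. The prices of $\int_0^Tw_t\,dt$ differ by $(T-1+e^{-T})n^{-1/2}$. Le Cam's two-point bound gives the result.

(ii), (iii) Let $\alpha=0$, and let $\pi$ put mass $\epsilon$ at $0$ and $(1-\epsilon)/2$ at each of $\pm1$. For small $\epsilon\ge0$, the assumptions hold with common constants and $[a,b]=[-1/2,1/2]$.

When $\epsilon>0$, the chain jumps from $\pm1$ to $0$ at rate $1$, and leaves $0$ at rate $(1-\epsilon)/\epsilon$. For $z,z'\in\{\pm1\}$, its transition probability is

$$\tfrac12\big(1-\epsilon+e^{-\Delta}zz'+\epsilon e^{-\Delta/\epsilon}\big).$$

The samples under $\epsilon=0$ and $\epsilon=n^{-2}$ are therefore within $O(1/n)$ in total variation.

The payoff $\inf_{T/2\le t\le T}|w_t|$ has price $1$ in the first model and at most $e^{-T/2}$ in the second. This proves (ii). The payoff $|w_t|$ with $t=n^{-4}$ has price $1$ in the first model and at most $n^{-2}$ in the second. This proves (iii). *Q.E.D.*

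**PROOF OF THEOREM 3:** It suffices to prove (2.6) for $C(\chi)$, since the proof of Theorem 2 then applies unchanged. By bounded convergence, we may take $\chi$ continuously differentiable and replace both time integrals by right Riemann sums.

Along the segment of finite chains, $\dot C$ is the sum of two terms.

*The first term holds $B$ fixed.* Up to a constant factor, the payoff satisfies (2.3) with $|y-y'|$ replaced by $|y-y'|+|B(y)-B(y')|$. Lemma 3 used the distance only through its moments and the bound (A.2) on its increments. Since $0\le B\le1$, that lemma applies once $[B']_2\le c$.

Apply the decomposition of Step 4 to the bond. It gives $B=\text{constant}+\sum_hhP_{3h}\xi_h$. By the spectral theorem, $[(P_{3h}\xi_h)']_2\le h^{-1/2}\|\xi_h\|_2$. Hence $[B']_2\le c\sum_hh^{1/2}\le c$.

*The second term differentiates $B$.* It has the form $\int\dot B\,g\,d\pi$, where $|g|$ is at most the density of $X_T$. By (A.12), $g$ is bounded in every $L^p$, and by linearity we may assume $g\ge0$.

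This term is the derivative in Lemma 3 with the fixed initial measure $g\pi$ in place of the point mass at $0$. Now $g_t=P_tg$ satisfies (A.12), so Step 3 is unchanged. In Step 4 we have $G_t=Rf$, where $f=G_t+h(g-g_t)$ and $\|f\|_p\le ch$. By Lemma 2(ii), $(R|f|,D|f|)$ is a small pair bounding $G_t$ and its derivative.

Both terms therefore satisfy (A.8)–(A.9). It remains to let $N\to\infty$. By Lemma 4, $B^N\to B$ locally uniformly on $I$. At a point $y$, the interpolant of $\chi(B^N)$ differs from $\chi(B^N(y))$ by at most $2|B^N(y)-B^N(z)|$, where $z$ is either end of the cell containing $y$. Thus $\chi(B^N)\to\chi(B)$, and Lemma 4 gives convergence of the option prices. The argument for Theorem 1 now yields (2.6). *Q.E.D.*

## REFERENCES

AÏT-SAHALIA, Y. (1996): "Nonparametric Pricing of Interest Rate Derivative Securities," *Econometrica*, 64, 527–560.

ALFONSI, A., B. JOURDAIN, AND A. KOHATSU-HIGA (2014): "Pathwise Optimal Transport Bounds between a One-Dimensional Diffusion and Its Euler Scheme," *Annals of Applied Probability*, 24, 1049–1080.

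CACOULLOS, T. (1982): "On Upper and Lower Bounds for the Variance of a Function of a Random Variable," *Annals of Probability*, 10, 799–809.

CLÉMENT, E., AND A. GLOTER (2017): "An Application of the KMT Construction to the Pathwise Weak Error in the Euler Approximation of One-Dimensional Diffusion Process with Linear Diffusion Coefficient," *Annals of Applied Probability*, 27, 2419–2454.

DUDLEY, R. M. (1969): "The Speed of Mean Glivenko–Cantelli Convergence," *Annals of Mathematical Statistics*, 40, 40–50.

GOBET, E., M. HOFFMANN, AND M. REISS (2004): "Nonparametric Estimation of Scalar Diffusions Based on Low Frequency Data," *Annals of Statistics*, 32, 2223–2253.

ITÔ, K., AND H. P. MCKEAN (1965): *Diffusion Processes and Their Sample Paths*. Berlin: Springer.

KOMLÓS, J., P. MAJOR, AND G. TUSNÁDY (1975): "An Approximation of Partial Sums of Independent RV's, and the Sample DF. I," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 111–131.

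KOTANI, S., AND S. WATANABE (1982): "Krein's Spectral Theory of Strings and Generalized Diffusion Processes," in *Functional Analysis in Markov Processes*, Lecture Notes in Mathematics 923. Berlin: Springer, 235–259.

KRISTENSEN, D. (2008): "Estimation of Partial Differential Equations with Applications in Finance," *Journal of Econometrics*, 144, 392–408.

——— (2010): "Pseudo-Maximum Likelihood Estimation in Two Classes of Semiparametric Diffusion Models," *Journal of Econometrics*, 156, 239–259.

LOWTHER, G. (2008): "Fitting Martingales to Given Marginals," arXiv:0808.2319.

STEIN, E. M. (1970): *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton: Princeton University Press.

STONE, C. (1963): "Limit Theorems for Random Walks, Birth and Death Processes, and Diffusion Processes," *Illinois Journal of Mathematics*, 7, 638–660.
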